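\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\BPP}{\textsf{BPP}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Approximability of Dictionary Learning\\ with an $\ell_1$-Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to learn a dictionary is to minimize the $\ell_1$-norm of the coefficients that represent the training signals. Coding over a fixed dictionary is then a convex problem, and hardness proofs that count nonzero entries no longer apply. The complexity of this model was left open by Tillmann. We show that it is strongly \NP-hard and, as our main result, that it is hard to approximate within polynomial factors. For $p$ signals in $\R^m$ and $n$ atoms, $m\le n<p$, achieving a factor of $p^{1/4-\varepsilon}$ is \NP-hard under randomized reductions. This holds for the noiseless, the noise-constrained and the Lasso formulation. In terms of $d=\min\{m,p-n\}$, we determine the optimal exponent for all three: a factor of $3\sqrt d$ can be achieved in polynomial time, whereas a factor of $d^{1/2-\varepsilon}$ cannot, unless \NP$\,\subseteq\,$\BPP.
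\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{uch} of the practical success of sparse representations rests on convex relaxation. Given a dictionary $D\in\R^{m\times n}$, a signal $y\in\R^m$ and a tolerance $\delta\ge0$, one replaces the \NP-hard search for a sparsest code by Basis Pursuit \cite{CDS98},
\begin{equation}\label{eq:BP}
\min\ \|x\|_1\quad\text{s.t.}\quad\|Dx-y\|_2\le\delta,
\end{equation}
or by its penalized form, the Lasso. Both can be solved efficiently for every $D$.

The same relaxation is widely used when the dictionary is learned from data \cite{OF97,P07,MBPS10}. In words, the task is this: \emph{Given $p$ training signals and a number $n<p$, find $n$ atoms of at most unit length over which the signals have codes of least total $\ell_1$-norm.} The theory of this problem mostly assumes that the signals are generated from a hidden dictionary with random sparse coefficients. Under suitable conditions, that dictionary is then a local optimum \cite{GS10,GWW11}, and if it is square, it can be recovered by linear programming \cite{SWW12}.

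Worst-case results have concentrated on models that count nonzeros. Tillmann \cite{T15} proved that minimizing the number of nonzero coefficients is strongly \NP-hard, and almost-\NP-hard to approximate within $2^{\log^{1-\varepsilon}m}$. Least-squares fitting under a sparsity bound is hard as well \cite{RTL15}; it admits bicriteria algorithms with additive error \cite{BT19} and an approximation scheme for few atoms \cite{DDWY23}. The cases of an $\ell_1$-objective and of noise-aware constraints are posed as open problems in \cite{T15}. The closest results for the $\ell_1$-norm that we know of concern other tasks. Gillis and Vavasis \cite{GV18} proved \NP-hardness of rank-one approximation in the $\ell_1$-norm. Bhattiprolu \cite{B26} recently obtained almost-polynomial hardness, under randomized quasi-polynomial reductions, for finding a single vector of least $\ell_1/\ell_2$-ratio in a subspace.

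Here we answer Tillmann's question for the $\ell_1$-objective, with and without noise. Section~\ref{sec:hard} gives a short \NP-hardness proof and then our main result, hardness of approximation within polynomial factors. As \eqref{eq:BP} is tractable, this difficulty is due entirely to the choice of the dictionary. Section~\ref{sec:alg} gives an approximation algorithm for arbitrary data. As a function of $p-n$, its guarantee has the same exponent as the hardness bound.

\begin{rem}\label{rem:rand}
Our main reduction is randomized. It runs in polynomial time, always maps yes-instances to yes-instances, and maps no-instances to no-instances with probability at least $4/5$. Hardness in this sense excludes polynomial-time algorithms, including randomized ones, unless \NP$\,\subseteq\,$\BPP. All our instances consist of polynomially bounded integers, so the results hold in the \emph{strong} sense of \cite{GJ79}. The PCP theorem is not used.
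\end{rem}

\section{The Complexity of $\ell_1$-Dictionary Learning}\label{sec:hard}
For a matrix $A$, let $A_j$ be its $j$-th column, $\|A\|_1$ the sum of the absolute values of its entries, $\|A\|_2$ its spectral norm and $\sigma_i(A)$ its $i$-th largest singular value. Let $\cD$ be the set of $m\times n$ matrices whose columns have Euclidean norm at most one. For training data $Y\in\R^{m\times p}$, we consider
\begin{equation}\label{eq:DL}
\min_{D\in\cD,\,X}\ \|X\|_1\quad\text{s.t.}\quad\|DX-Y\|_F\le\delta
\end{equation}
with $\delta\ge0$, and the Lasso formulation (cf.\ \cite{MBPS10})
\begin{equation}\label{eq:Lasso}
\min_{D\in\cD,\,X}\ \tfrac12\|DX-Y\|_F^2+\lambda\|X\|_1
\end{equation}
with $\lambda>0$. Every $D\in\cD$ and $X\in\R^{n\times p}$ satisfy
\begin{equation}\label{eq:LB}
\|X\|_1\ge\sum\nolimits_j\|(DX)_j\|_2 .
\end{equation}
If $n\ge p$, equality can be reached by spending one atom on each signal, and both problems are easy. As in \cite{T15}, we assume $m\le n<p$ throughout.

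\subsection{\NP-Hardness}
A single atom beyond a basis already makes exact optimization intractable.

\begin{thm}\label{thm:exact}
Problem \eqref{eq:DL} is strongly \NP-hard under deterministic reductions, even for $\delta=0$ and $n=m+1$.
\end{thm}
\begin{IEEEproof}
For $A\in\{\pm1\}^{r\times s}$ with $s\ge2$, let $\rho$ be the minimum of $\|A-uv^\top\|_1$ over real vectors $u,v$. By \cite[Theorems~2 and~3]{GV18}, the minimum is attained by sign vectors, so $\rho$ is an integer, and computing it is \NP-hard. Stack $k=9rs^2$ copies of $A$ to obtain a matrix $\hat A$ with $m=kr$ rows; the corresponding minimum for $\hat A$ is $k\rho$. Put $Y=[\,\Lambda I\mid\hat A\,]$ with $\Lambda=2m^4s^3$, and write the optimal value of \eqref{eq:DL} as $\Lambda m+\omega$.

The dictionary $[\,I\mid 0\,]$ shows that $\omega\le ms$. The dictionary $[\,I\mid u/\sqrt m\,]$, with an optimal sign vector $u$ for $\hat A$, shows that $\omega\le k\rho+s\sqrt m=k\rho+k/3$.

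Conversely, let $(D,X)$ be optimal and $\mu_i=\max_l|D_{il}|$. The code of the signal $\Lambda e_i$ costs at least $\Lambda/\mu_i\ge\Lambda$. Hence $\Lambda/\mu_i\le\Lambda+ms$, and so $1-\mu_i\le ms/\Lambda$. Up to sign, some atom therefore has Euclidean distance at most $\sqrt{2ms/\Lambda}$ from $e_i$, and thus $\ell_1$-distance at most $1/(ms)$. These $m$ atoms are distinct, and each has $\ell_1$-norm at most $1+1/(ms)$. The remaining atom contributes a matrix of rank at most one to the representation of $\hat A$, whose codes cost at most $\omega$ in total. It follows that $k\rho\le(1+1/(ms))\,\omega\le\omega+1$. So $\rho$ is the integer nearest to $\omega/k$.
\end{IEEEproof}

\subsection{Non-Approximability}
The preceding proof fixes almost all atoms by means of heavy signals. This device fails for approximate solutions, which may use entirely different atoms. Our main theorem therefore needs another construction.

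\begin{thm}\label{thm:main}
Fix $\varepsilon>0$, $\delta\ge0$ and $\lambda>0$. It is \NP-hard under randomized reductions to approximate the optimal value of \eqref{eq:DL}, or that of \eqref{eq:Lasso}, within a factor of
\[
\max\bigl\{\,p^{1/4-\varepsilon},\ (p-n)^{1/2-\varepsilon}\,\bigr\},
\]
and in particular within $m^{1/4-\varepsilon}$. This holds even if $Y$ has rank $m$ and polynomially bounded integer entries.
\end{thm}

We reduce from the \NP-complete Vertex Cover problem \cite{GJ79}: given a graph with vertices $1,\dots,N$ and edge set $E$, and an integer $k<N$, decide whether some $k$ vertices meet all edges. We may assume that no vertex is isolated.

The idea is as follows. Each edge becomes a chain of groups of signals. Up to a tiny private component, each group is a cheap combination of the preceding one, but the cost grows geometrically along the chain. The links of the chain belong alternately to the two endpoints of the edge. Each vertex contributes some further signals, which are random combinations of the private components of its links. These create the only linear dependencies in the data, and a dictionary with $n<p$ atoms has to use $p-n$ of them. Using the dependencies of a vertex forces the groups on both sides of its links to share atoms. This is cheap if it affects every second link of a chain, and expensive if it affects all links.

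We need two known facts about random signs. The first goes back to Kashin \cite{K77}; the passage to Kronecker powers is taken from Indyk and Szarek \cite{IS10}. Vectors that multiply a matrix from the left are row vectors.

\begin{prop}\label{prop:kashin}
There is an absolute constant $c\in\mathbb N$ such that, for every $L\in\mathbb N$, a uniformly random matrix $V\in\{\pm1/\sqrt L\}^{L\times cL}$ satisfies the following with probability at least $9/10$: we have $\|V\|_2\le c$, and
\begin{equation}\label{eq:kashin}
\|xV^{\otimes q}\|_1\ge L^{q/2}\|x\|_2\quad\text{for all $q\in\mathbb N$, $x\in\R^{L^q}$.}
\end{equation}
\end{prop}
\begin{IEEEproof}
With probability at least $1-2e^{-cL}$ we have $\|V\|_2\le c_0\sqrt c$, for an absolute constant $c_0$ \cite[Theorem~4.4.5]{V18}. In that case $\|yV\|_1\le c_0c\sqrt L\,\|y\|_2$ for all $y$. For a fixed unit vector $x$, the Paley--Zygmund inequality shows that each entry of $xV$ has modulus at least $1/(2\sqrt L)$ with probability at least $3/16$. By Hoeffding's inequality, $\|xV\|_1\ge c\sqrt L/16$ except with probability $e^{-cL/128}$. Take a union bound over a $1/(32c_0)$-net of the sphere with at most $(64c_0+1)^L$ points. For large $c$, this gives $\|xV\|_1\ge c\sqrt L/32\ge\sqrt L$ on the whole sphere, which is the case $q=1$.

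If $\|xA\|_1\ge\alpha\|x\|_2$ and $\|yB\|_1\ge\beta\|y\|_2$ for all $x,y$, then Minkowski's inequality gives, for every matrix $U$,
\begin{align*}
\|A^\top UB\|_1&\ge\beta\sum\nolimits_i\|(U^\top A)_i\|_2\\
&\ge\beta\Bigl(\sum\nolimits_j\|A^\top U_j\|_1^2\Bigr)^{1/2}\ge\alpha\beta\|U\|_F .
\end{align*}
Induction on $q$ yields \eqref{eq:kashin}.
\end{IEEEproof}

\begin{prop}[{\cite{LMOT07}, see \cite[Corollary~2.4]{RV13}}]\label{prop:ball}
There is an absolute constant $c_1>0$ such that, for every matrix $A$ with $\|A\|_2\le1$, every vector $y$ and a uniformly random sign vector $\xi$,
\[
\Pr\bigl[\,\|A\xi-y\|_2<\tfrac12\|A\|_F\,\bigr]\le2\exp(-c_1\|A\|_F^2).
\]
\end{prop}

\subsection{The Reduction}
Choose an integer $a\ge10$ with
\begin{equation}\label{eq:a}
\frac{a-9}{4a+1}\ge\frac14-\varepsilon,\qquad\frac{a-9}{2a+1}\ge\frac12-\varepsilon .
\end{equation}
Let $q=4a$ and $L=(CN^2)^2$, where the integer $C$ is sufficiently large in terms of $a$, $\delta$ and $\lambda$ only. Estimates that hold for large $C$ are used without further comment. Put
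\[
M=L^{2a},\quad P=L^{4a},\quad K=L^{a-7},\quad R=L^5M .
\]
Draw $V$ as in Proposition~\ref{prop:kashin}, and for $j=1,\dots,q$ let
\[
V^{(j)}=I_{(cL)^{j-1}}\otimes V\otimes I_{L^{q-j}}\in\R^{c^{j-1}P\times c^jP}.
\]
Then $V^{(1)}\cdots V^{(q)}=V^{\otimes q}$. The columns of $V^{(j)}$ have $\ell_1$-norm $\sqrt L$, and its rows have $\ell_1$-norm $c\sqrt L$. Every product $V^{(i)}\cdots V^{(j)}$ has columns of unit Euclidean norm.

The coordinates of the signal space $\R^m$ are divided into \emph{blocks} $(e,j)$ of size $c^jP$, for $e\in E$ and $0\le j\le q$. For $e=\{u,v\}$ with $u<v$ and for $j\ge1$, block $(e,j)$ is \emph{owned} by $u$ if $j$ is odd, and by $v$ if $j$ is even. Let $J_{e,j}$ consist of the columns of $I_m$ in block $(e,j)$. Define $T\in\R^{m\times m}$ by its column blocks
\begin{equation}\label{eq:T}
T_{e,0}=J_{e,0},\qquad T_{e,j}=T_{e,j-1}V^{(j)}+P^{-1}J_{e,j}.
\end{equation}
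Every column of $T$ has norm at most $1+q/P\le2$.

Let $Q_u$ be the number of coordinates owned by $u$, and let $Q=\sum_uQ_u\le m$. Let $J\in\R^{m\times Q}$ collect all $J_{e,j}$ with $j\ge1$, grouped by owner. Draw independent uniformly random matrices $G^u\in\{\pm1\}^{Q_u\times M}$, and let $G\in\R^{Q\times NM}$ be block diagonal with blocks $G^1,\dots,G^N$. The instance is
\[
Y=[\,T\mid M^{-1}JG\,],\qquad n=m+kM .
\]
Thus $p=m+NM$. Since $m\le|E|(q+1)c^qP$, we have
\begin{equation}\label{eq:size}
p\le\tfrac14\sqrt L\,P,\qquad p-n=(N-k)M .
\end{equation}

\begin{prop}\label{prop:yes}
If the graph has a vertex cover of size $k$, then for all outcomes of $V$ and $G$ there are $D\in\cD$ and $X$ with $DX=Y$ and $\|X\|_1\le LP$.
\end{prop}
\begin{IEEEproof}
For each block $(e,j)$ owned by a vertex outside the cover, take the columns of $J_{e,j}$ as atoms. For every other block, take the normalized columns of $T_{e,j}$. For each vertex in the cover, add its $M$ columns of $JG$, normalized. These are $m+kM=n$ atoms.

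A column of $T$ that was turned into an atom costs at most $2$. If $(e,j)$ is owned by a vertex outside the cover, then either $j=1$, or $(e,j-1)$ is owned by the other endpoint of $e$, which lies in the cover. In both cases the columns of $T_{e,j-1}$ were turned into atoms. By \eqref{eq:T}, each column of $T_{e,j}$ then costs at most $2\sqrt L+1/P\le3\sqrt L$.

Each of the $M$ columns of $M^{-1}JG$ belonging to a vertex $u$ has $\ell_1$-norm $Q_u/M$. It costs at most that much, whether or not $u$ is in the cover. The total is at most $3\sqrt L\,m+Q\le LP$, by \eqref{eq:size}.
\end{IEEEproof}

\subsection{A Lower Bound for All Dictionaries}
To treat no-instances, we need a property of $G$: vectors of small $\ell_1$-norm that nearly satisfy a substantial part of the random equations of a vertex $u$ can only point in few directions on the coordinates of $u$. The property must hold for all subspaces of equations at once, including those that mix different vertices.

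For a row vector or matrix $F$ with $Q$ columns, let $F^u$ denote the columns owned by $u$. For an orthogonal projector $\Pi$ on $\R^{NM}$, call $u$ \emph{active} if the $u$-th diagonal $M\times M$ block of $\Pi$ has trace at least $M/N$.

\begin{prop}\label{prop:G}
With probability at least $9/10$, the following holds for every orthogonal projector $\Pi$ on $\R^{NM}$ and every active vertex $u$. If all rows $z$ of a matrix $F\in\R^{R\times Q}$ satisfy
\begin{equation}\label{eq:rows}
\|z\|_1\le LK\quad\text{and}\quad\|zG\Pi\|_2\le1,
\end{equation}
then $\sigma_{R/L}(F^u)<1/L$.
\end{prop}
\begin{IEEEproof}
We round any counterexample $(u,\Pi,F)$ to a member of a finite family that does not depend on $G$, and then take a union bound.

The rows are rounded by Maurey's empirical method \cite{Pi81}. For a row $z$, consider the random vector that equals $LK\operatorname{sign}(z_i)\,e_i$ with probability $|z_i|/(LK)$, and zero with the remaining probability. Its mean is $z$. Let $\tilde z$ be the average of $s=2M/L^6$ independent copies. The rows of $G$ have norm $\sqrt M$, so the expectation of
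\[
\|z-\tilde z\|_2^2+M^{-1}\|(z-\tilde z)G\|_2^2
\]
is at most $2(LK)^2/s=L^{-6}$. For each row, fix an outcome that obeys this bound. The resulting matrix $\tilde F$ lies in a fixed set of at most $(2Q+1)^{sR}$ matrices.

Since $\|F-\tilde F\|_F^2\le R/L^6$, at most $4R/L^4$ singular values of $F^u-\tilde F^u$ exceed $1/(2L)$. We have $\sigma_{R/L}(F^u)\ge1/L$ and $R/L^2+4R/L^4\le R/L$, so Weyl's inequality gives
\begin{equation}\label{eq:sv}
\sigma_{R/L^2}(\tilde F^u)\ge1/(2L).
\end{equation}
By the usual volume bound, the set of projectors for which $u$ is active contains a $1/P$-net in the spectral norm with at most $(2P+1)^{N^2M^2}$ elements. Let $\tilde\Pi$ be a net element nearest to $\Pi$. Every row of $\tilde F$ satisfies
\begin{equation}\label{eq:small}
\|\tilde zG\tilde\Pi\|_2\le\frac{\sqrt M}{L^3}+\frac{LK\sqrt M}{P}+1\le\frac{2\sqrt M}{L^3}.
\end{equation}

Now fix a triple $(u,\tilde\Pi,\tilde F)$ from these finite sets that satisfies \eqref{eq:sv}. We bound the probability, over $G$, that \eqref{eq:small} holds for all rows. By \eqref{eq:sv}, there is a matrix $\Omega$ with $R/L^2$ rows and $\|\Omega\|_2\le2L$ such that $\Omega\tilde F^u$ has orthonormal rows. Then \eqref{eq:small} implies
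\begin{equation}\label{eq:event}
\|\Omega\tilde FG\tilde\Pi\|_F\le\frac{4\sqrt{RM}}{L^2}<\frac12\sqrt{\frac{RM}{L^2N}} .
\end{equation}
Let $B$ consist of the $M$ rows of $\tilde\Pi$ that belong to $u$. Then $\|B\|_2\le1$, and $\|B\|_F^2\ge M/N$ because $u$ is active. Conditionally on all $G^v$ with $v\ne u$, the matrix $\Omega\tilde FG\tilde\Pi$ equals $(\Omega\tilde F^u)G^uB$ plus a constant. The linear map $G^u\mapsto(\Omega\tilde F^u)G^uB$ has operator norm at most one and squared Frobenius norm at least $RM/(L^2N)$. By Proposition~\ref{prop:ball}, the event \eqref{eq:event} has probability at most
\[
2\exp\bigl(-c_1RM/(L^2N)\bigr)\le2\exp(-L^2M^2).
\]
As $sR=2M^2/L$, the number of triples is at most
\[
N(2P+1)^{N^2M^2}(2Q+1)^{2M^2/L}\le\exp(LM^2).
\]
The claim follows.
\end{IEEEproof}

\begin{prop}\label{prop:no}
Suppose that the graph has no vertex cover of size $k$, and that $V$ and $G$ have the properties in Propositions~\ref{prop:kashin} and~\ref{prop:G}. If $D\in\cD$ and $\|DX-Y\|_F\le P^{-4}$, then $\|X\|_1>L^{a-8}P$.
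\end{prop}
\begin{IEEEproof}
Assume that $\|X\|_1\le L^{a-8}P=KP/L$. Call a row of $X$ \emph{light} if its $\ell_1$-norm is at most $K$, and \emph{heavy} otherwise. At most $P/L$ rows are heavy. We write a row as $(x,x')\in\R^m\times\R^{NM}$, and denote the blocks of $x$ by $x_{e,j}$. Define $Z\in\R^{m\times Q}$ by
\[
(xZ)_{e,j}=x_{e,j}-x_{e,j-1}V^{(j)}\qquad(j\ge1).
\]
Then $\|Z\|_2\le1+c$ and $\|xZ\|_1\le(1+c\sqrt L)\|x\|_1\le L\|x\|_1$. By \eqref{eq:T}, we have $TJ_{e,0}=J_{e,0}$ and $TZ=P^{-1}J$. Hence $T$ is invertible, with $\|T^{-1}\|_2\le1+(1+c)P\le LP$. Since $P=M^2$,
\begin{equation}\label{eq:Y}
Y=T\,[\,I\mid MZG\,].
\end{equation}

\emph{Step 1: The rows of $X$ obey many random equations.}
Let $(w,w')\in\R^m\times\R^{NM}$ be a column vector in the kernel of $X$, and put $r=w+MZGw'$. By \eqref{eq:Y}, the matrix $Y-DX$ maps $(w,w')$ to $Tr$. Moreover, $\|MZG\|_2\le M(1+c)\sqrt{QM}\le P^2-1$. Therefore
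\begin{align*}
\|r\|_2&\le LP^{-3}\bigl(\|w\|_2+\|w'\|_2\bigr)\\
&\le LP^{-3}\bigl(\|r\|_2+P^2\|w'\|_2\bigr),
\end{align*}
which implies $\|r\|_2\le\|w'\|_2$. In particular, $w'=0$ forces $w=0$. The vectors $w'$ that occur thus form a subspace of dimension $\dim\ker X\ge p-n=(N-k)M$. Let $\Pi$ be the orthogonal projector onto it.

For a light row $(x,x')$, the equation $xw+x'w'=0$ gives
\[
M\,|xZGw'|=|xr+x'w'|\le K\|w'\|_2 .
\]
Since $K\le M$, the vector $z=xZ$ satisfies \eqref{eq:rows}.

\emph{Step 2: Some edge has two active endpoints.}
Each diagonal block of $\Pi$ has trace at most $M$, and the inactive vertices together contribute less than $M$. As $\tr\Pi\ge(N-k)M$, at most $k$ vertices are inactive. They do not form a vertex cover, so there is an edge $e=\{u,v\}$ with $u$ and $v$ active.

\emph{Step 3: Many light rows are well separated on block $(e,0)$.}
Let $\phi_i\in\R^P$ be block $(e,0)$ of the $i$-th atom, and let $\psi_i$ be block $(e,0)$ of the $i$-th row of $X$. The corresponding $P\times P$ submatrix of $Y$ is the identity, so
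\[
\Bigl\|\sum\nolimits_i\phi_i\psi_i-I\Bigr\|_F\le P^{-4}.
\]
We select $R$ light rows one at a time. At any stage, let $\Theta$ be the orthogonal projector on $\R^P$ whose kernel is spanned by the vectors $\psi_i^\top$ of the rows selected so far and the vectors $\phi_i$ of all heavy rows. Then $\tr\Theta\ge P-R-P/L\ge P/2$, and
\begin{equation}\label{eq:trace}
\sum_{i\text{ light}}\psi_i\Theta\phi_i=\tr\Bigl(\Theta\sum_i\phi_i\psi_i\Bigr)\ge\frac P2-\frac{\sqrt P}{P^4}\ge\frac P4 .
\end{equation}
Since $\sum_i\|\phi_i\|_2\le n$, some light row has $\|\psi_i\Theta\|_2\ge P/(4n)$, which is at least $1/\sqrt L$ by \eqref{eq:size}. We select it. Its block $\psi_i$ has distance at least $1/\sqrt L$ from the span of those selected before.

Let $W\in\R^{R\times m}$ consist of the parts $x$ of the selected rows, and let $W_{e,0}$ be its column block $(e,0)$. By Gram--Schmidt, the product of the $R$ singular values of $W_{e,0}$ is at least $L^{-R/2}$. Each of them is at most $K\sqrt R$. If exactly $h$ of them are at least $1/(2\sqrt L)$, it follows that $2^R\le(2K\sqrt{RL})^h\le P^h$. Hence
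\[
h\ge R/\log_2P\ge2R/L .
\]

\emph{Step 4: These rows contradict Proposition~\ref{prop:G}.}
Let $b\in\R^R$ be a unit row vector in the span of the $h$ leading left singular vectors of $W_{e,0}$. Put $x=bW$ and $z=xZ$. Then
\[
\|x_{e,0}\|_2\ge\frac1{2\sqrt L},\qquad\|x\|_1\le K\sqrt R\le\frac{\sqrt P}{L}.
\]
Telescoping along the chain gives
\[
x_{e,0}V^{\otimes q}=x_{e,q}-\sum_{j=1}^qz_{e,j}V^{(j+1)}\cdots V^{(q)} .
\]
The $j$-th summand has $c^qP$ entries and Euclidean norm at most $c^q\|z_{e,j}\|_2$, and $z_{e,j}$ is a part of $z^u$ or of $z^v$. We take $\ell_1$-norms, apply \eqref{eq:kashin} and divide by $\sqrt P$ to obtain
\[
\frac1{2\sqrt L}\le\frac1L+q\,c^{2q}\max\bigl\{\|z^u\|_2,\|z^v\|_2\bigr\}.
\]
With $F=WZ$, this shows that
\begin{equation}\label{eq:max}
\max\bigl\{\|bF^u\|_2,\|bF^v\|_2\bigr\}\ge1/L
\end{equation}
for all unit vectors $b$ in a subspace of dimension $h\ge2R/L$.

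On the other hand, by Steps 1 and 2, Proposition~\ref{prop:G} applies to $F$ with both $u$ and $v$. So each of $F^u$ and $F^v$ has fewer than $R/L$ singular values that are at least $1/L$. Hence \eqref{eq:max} fails for all unit vectors in some subspace of codimension less than $2R/L$. The two subspaces have a unit vector in common, a contradiction.
\end{IEEEproof}

It remains to rescale the instance.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The entries of $Y$ are integer multiples of $1/(PM)$ of modulus at most one. The reduction outputs $n$ and the integer matrix $P^{10}Y$. This matrix has rank $m$, and its dimensions and entries are polynomial in $N$. Put $\beta=LP^{11}$ and $\gamma=L^{a-9}$.

If there is a vertex cover of size $k$, then by Proposition~\ref{prop:yes} the optimal values of \eqref{eq:DL} and \eqref{eq:Lasso} are at most $\beta$ and $\lambda\beta$, respectively.

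Otherwise, Proposition~\ref{prop:no} applies with probability at least $4/5$. In that event, all $D\in\cD$ and $X$ satisfy
\[
\|DX-P^{10}Y\|_F>P^6\quad\text{or}\quad\|X\|_1>\gamma\beta .
\]
Since $P^6\ge\delta$ and $P^{12}/2\ge\lambda\gamma\beta$, the two optimal values exceed $\gamma\beta$ and $\lambda\gamma\beta$, respectively.

An approximation within a factor of $\gamma$ therefore distinguishes the two cases. By \eqref{eq:size}, we have $p\le L^{4a+1}$ and $p-n\le L^{2a+1}$. So \eqref{eq:a} shows that $\gamma$ is at least the factor stated in the theorem.
\end{IEEEproof}

\begin{rem}\label{rem:variants}
Theorem~\ref{thm:main} carries over to several variants. First, it holds with $\cD$ replaced by $\{D:\|D\|_F^2\le n\}$, because the lower bound uses the norms of the atoms only through their sum, after \eqref{eq:trace}. Second, if $Y$ need not have full rank, it holds with $n=m$: appending zero rows to $Y$ does not change the optimal values. Third, for $\delta=0$ and for \eqref{eq:Lasso}, repeating every signal $r$ times multiplies the optimal value by $r$. Hardness within $n^{1/4-\varepsilon}$ thus persists when $p$ exceeds any fixed power of $n$.
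\end{rem}

\section{A Matching Approximation Algorithm}\label{sec:alg}
With $p$ atoms, the bound \eqref{eq:LB} is attained. We now show that giving up $t$ of them costs a factor of at most $3\sqrt t$, whatever the data.

\begin{thm}\label{thm:alg}
Let $d=\min\{m,p-n\}$. Problems \eqref{eq:DL} and \eqref{eq:Lasso} can be approximated within a factor of $3\sqrt d$ in deterministic polynomial time.
\end{thm}

The proof applies a volumetric spanner \cite{HK16} to the linear dependencies among the signals. We include the local search of Bhaskara, Mahabadi and Vakilian \cite{BMV23} that finds it.

\begin{IEEEproof}
First let $\delta=0$ and $t=p-n$. We construct a feasible pair with
\begin{equation}\label{eq:goal}
\|X\|_1\le\bigl(1+\sqrt{3d}\bigr)\sum\nolimits_j\|Y_j\|_2,
\end{equation}
which suffices by \eqref{eq:LB}. If $m\le3t$, then $m\le3d$, and $D=[\,I\mid0\,]$ achieves \eqref{eq:goal}. So assume $m>3t$, in which case $d=t$.

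The kernel of $Y$ has dimension at least $p-m\ge t$. Compute an integer matrix $H\in\R^{p\times t}$ of rank $t$ with $YH=0$, and denote its rows by $h_j$. For $S\subseteq\{1,\dots,p\}$ with complement $\bar S$, let $H_S$ and $Y_S$ consist of the corresponding rows of $H$ and columns of $Y$. We seek a set $S$ of size $3t$ such that $\Gamma=H_S^\top H_S$ is invertible and
\begin{equation}\label{eq:span}
h_j\Gamma^{-1}h_j^\top\le1\quad\text{for all }j\in\bar S .
\end{equation}
Start with any $S$ of that size for which $\Gamma$ is invertible. If some $j$ violates \eqref{eq:span}, adding it to $S$ more than doubles $\det\Gamma$. The leverage scores of the $3t+1$ rows then sum to $t$, so one of these rows can be removed while keeping more than $2/3$ of the determinant. Each exchange thus multiplies the positive integer $\det\Gamma$ by at least $4/3$, and the search stops after polynomially many steps.

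Put $B=H_{\bar S}\Gamma^{-1}H_S^\top$ and $\Phi=H_S\Gamma^{-1}H_S^\top$. By \eqref{eq:span}, the rows of $B$ have Euclidean norm at most one, and hence $\ell_1$-norm at most $\sqrt{3t}$. The matrix $\Phi$ is an orthogonal projector of rank $t$, and $YH=0$ gives
\[
Y_S=Y_S(I-\Phi)-Y_{\bar S}B .
\]
Take the normalized nonzero columns of $Y_{\bar S}$ as atoms. They represent $Y_{\bar S}$ and the term $-Y_{\bar S}B$ at a total cost of at most $(1+\sqrt{3t})\sum_{j\in\bar S}\|Y_j\|_2$.

The matrix $Y_S(I-\Phi)$ has rank at most $2t$. We represent it by its singular value decomposition, with the left singular vectors as further atoms. As it has $3t$ columns, this costs at most $\sqrt{3t}$ times its nuclear norm, and that norm is at most $\sum_{j\in S}\|Y_j\|_2$. Altogether we use at most $(p-3t)+2t=n$ atoms, and \eqref{eq:goal} holds.

For $\delta>0$ and for \eqref{eq:Lasso}, replace $DX$ by a free matrix $Y'$ and $\|X\|_1$ by $\sum_j\|Y'_j\|_2$. By \eqref{eq:LB}, this is a relaxation; it is the convex problem for unlimited dictionary size, cf.\ \cite{BMP08}. It is solved by soft-thresholding the column norms of $Y$ at a common level. Applying the construction above to an optimal $Y'$ preserves the residual and increases the other term by a factor of at most $1+\sqrt{3d}$.

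Finally, $1+\sqrt{3d}<2.8\sqrt d$ leaves room for rounding. Norms and thresholds need only be approximated. The left singular vectors can be replaced by a nearby rational orthogonal basis of the same column space, which keeps the factorization exact.
\end{IEEEproof}

Since $d\le p-n$, Theorems~\ref{thm:main} and~\ref{thm:alg} combine as follows.

\begin{cor}\label{cor:threshold}
Assume \NP$\,\not\subseteq\,$\BPP, and fix $\delta\ge0$ and $\lambda>0$. Each of the problems \eqref{eq:DL} and \eqref{eq:Lasso} has a polynomial-time $O(d^{\,\theta})$-approximation if and only if $\theta\ge1/2$.
\end{cor}

\section{Concluding Remarks}
Passing to the $\ell_1$-norm makes sparse coding tractable, but it leaves dictionary learning hard to approximate within polynomial factors. Unless \NP$\,\subseteq\,$\BPP, any efficient learning method with a subpolynomial guarantee for \eqref{eq:DL} or \eqref{eq:Lasso} must therefore restrict the instances or use more atoms than prescribed.

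Corollary~\ref{cor:threshold} does not settle the best ratio as a function of the dimension $m$ alone, whose exponent lies between $1/4$ and $1/2$. Our proof needs $R\ge M\ge K^2$ in Proposition~\ref{prop:G} and $K^2R\le P$ in Step~4, so its instances have dimension at least $K^4$. Removing this loss appears to require lower bounds for structured matrices of the kind sought for matrix rigidity and linear data structures \cite{DGW19}.

Three further questions remain. We do not know how to derandomize the choice of $G$, which would be needed to base Theorem~\ref{thm:main} on \textsf{P}$\,\ne\,$\NP. The theorem does not cover the noiseless case with $n=\rank Y$, in which the row space of $X$ is prescribed. Finally, $\delta$ and $\lambda$ are polynomially small relative to the signals in our instances, so the reduction does not address noise that carries a constant fraction of the signal energy.

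\end{document}
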